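# Viscosity Solutions and Partial Regularity for Hamilton–Jacobi–Bellman Equations on Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamilton–Jacobi–Bellman (HJB) equation of stochastic control on a compact time scale is studied without assuming a smooth value function. For Lipschitz dynamics and continuous costs of polynomial growth, with hypotheses uniform in the control, the value function is the unique viscosity solution of polynomial growth. Suppose also that the diffusion is uniformly elliptic, the coefficients are bounded, and the data are Lipschitz in space and 1/2-Hölder in time. Then the equation holds classically outside an explicit set of times of Hausdorff dimension less than one. An example with smooth data shows that classical solvability can fail on a set of times of positive dimension.

## 1. Introduction

Dynamic programming turns a stochastic control problem into an equation for its value function. In discrete time this equation is a recursion. In continuous time it is a partial differential equation, and two basic facts are known about it. Under standard assumptions the value function is its unique viscosity solution [1, 2], and under uniform ellipticity the solution is classical, by the Evans–Krylov theorem [3–5]. It is natural to ask whether these facts survive when continuous and discrete time are mixed.

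Hilger's time scales [6, 7] allow time to run through any closed set. Deterministic HJB equations on time scales were studied in [8–10]. For that first-order problem, Danilov, Lavrova, and Stanzhyts'kyi [11] introduced viscosity solutions and gave conditions for existence and uniqueness. The stochastic problem was taken up by Zhu and Jia [12]. Their main theorem derives the HJB equation under the hypothesis that the value function $V$ belongs to $C^{1,2}$. This hypothesis is restrictive: a single gap in the time scale can create a corner in $V$, even for smooth, uniformly elliptic data.

The purpose of this paper is to remove that hypothesis and to find out how much of it is true. We prove three results.

1. Under the Lipschitz, continuity, and growth conditions (H1) below, a comparison principle holds on every compact time scale, and $V$ is the unique viscosity solution of polynomial growth (Theorem 1). The diffusion may be controlled and degenerate.
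2. Under the further ellipticity, boundedness, and regularity conditions (H2), $V(t,\cdot)\in C^{2,\alpha}$ and the equation is classical at each time $t$ where the gaps are small on logarithmic average. The remaining right-dense times form a set of dimension less than one (Theorem 2).
3. Such an exceptional set is unavoidable. For smooth, uniformly elliptic coefficients independent of $(t,x)$, the classical equation can fail at the accumulation point of a quantum time scale, and at every right-dense point of a Cantor time scale (Theorem 3).

We know of no earlier second-order comparison principle or Evans–Krylov theorem on general time scales. The closest regularity results we know are the asymptotic Hölder and $C^{1,\gamma}$ estimates for dynamic programming equations with a fixed step [13, 14].

The main difficulty is that gaps of all sizes may accumulate at a right-dense point. The Crandall–Ishii lemma [2] then produces jets at nearby times, where the equation may be nonlocal. We instead use Jensen's perturbation argument [15] at almost every time and treat the gaps by a coupling. For regularity we combine Caffarelli's polynomial iteration [16] with a version of the reflection coupling of Lindvall and Rogers [17].

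Section 2 collects notation and three lemmas. Section 3 states the problem and proves Theorems 1 and 2. Section 4 contains the example.

## 2. Preliminaries

Let $\mathbb T\subset[0,T]$ be closed, with $0,T\in\mathbb T$, and write $[s,t]_{\mathbb T}=[s,t]\cap\mathbb T$. For $t\in\mathbb T\setminus\{T\}$ put $\sigma(t)=\inf\{s\in\mathbb T:s>t\}$ and $\mu(t)=\sigma(t)-t$. The point $t$ is *right-scattered* if $\mu(t)>0$ and *right-dense* otherwise. At a right-dense point, $f^\Delta(t)$ is the limit of $(f(s)-f(t))/(s-t)$ as $s\to t$ in $\mathbb T$.

For real $s\ge0$ let $\underline s=\max\{t\in\mathbb T:t\le s\}$. Given a Brownian motion $W$, the $\Delta$-integrals are defined as in [18]:
$$\int_t^s f\,\Delta l=\int_t^s f(\underline l)\,dl,\qquad \int_t^s f\,\Delta W=\int_t^s f(\underline l)\,dW(l).$$
Matrices carry the Frobenius norm, and $\xi$ denotes a standard Gaussian vector.

**Definition 1.** A *parabolic polynomial* centred at $(t,x)$ is a function
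$$P(s,y)=c+\tau(s-t)+p\cdot(y-x)+\tfrac12(y-x)^\top M(y-x),$$
with $M$ symmetric. For $v:\mathbb T\times\mathbb R^n\to\mathbb R$, we write $(\tau,p,M)\in\mathcal P^+v(t,x)$ if, with $c=v(t,x)$,
$$v(s,y)\le P(s,y)+o(|s-t|+|y-x|^2)\quad\text{as }(s,y)\to(t,x),\ s\in\mathbb T.$$
We set $\mathcal P^-v=-\mathcal P^+(-v)$. A triple in both sets is an *expansion* of $v$ at $(t,x)$.

The first lemma is Krylov's parabolic form of Alexandrov's theorem [4, Appendix 2]. We include a proof because our functions may jump in time.

**Lemma 1.** *Let $f$ be bounded on $(0,T)\times B_R$, nondecreasing in $t$, and convex in $x$. For almost every $t$, $f$ has an expansion at $(t,x)$ for almost every $x$.*

*Proof.* Let $\nu_y$ be the Stieltjes measure of $f(\cdot,y)$, and let $\nu=\nu_y(ds)\,dy$. Lebesgue measure $\mathcal L$ is doubling for the parabolic metric. Hence for almost every $(t,x)$ there is $\tau$ with
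$$|\nu-\tau\mathcal L|\big([t-\rho^2,t+\rho^2]\times B_\rho(x)\big)=o(\rho^{n+2}).$$
By Alexandrov's theorem, for each $t$ the function $f(t,\cdot)$ has a second-order Taylor expansion at almost every $x$, say with coefficients $p,M$. At a point with both properties,
$$\int_{B_\rho(x)}|f(s,y)-f(t,y)-\tau(s-t)|\,dy=o(\rho^{n+2})$$
uniformly for $|s-t|\le\rho^2$. So the convex functions
$$z\mapsto\rho^{-2}\big[f(s,x+\rho z)-f(t,x)-\tau(s-t)-\rho\,p\cdot z\big]$$
tend to $\frac12z^\top Mz$ in $L^1(B_1)$, uniformly in such $s$. By convexity they converge uniformly on $B_{1/2}$. □

We use the continuous-time Evans–Krylov theorem in the following form.

**Lemma 2** (see [3–5]). *Let $0<\lambda\le\Lambda$. Let $F$ be concave, with $F(0)=0$ and*
$$\tfrac\lambda2\operatorname{tr}N\le F(M+N)-F(M)\le\tfrac\Lambda2\operatorname{tr}N\qquad(N\ge0).$$
*Let $w\in C([0,\frac12]\times\bar B_1)$, $|w|\le8$, be a viscosity solution of $w_t+F(D^2w)=0$ in $(0,\frac12)\times B_1$. Then there is a parabolic polynomial $Q$ centred at $(0,0)$, with coefficients bounded by $C_1$ and $\tau_Q+F(M_Q)=0$, such that*
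$$|w-Q|\le C_1(t+|x|^2)^{1+\bar\alpha/2}\quad\text{on }[0,\tfrac12]\times\bar B_1.$$
*The constants $C_1$ and $\bar\alpha\in(0,1)$ depend only on $n,\lambda,\Lambda$.*

We measure the gaps to the right of a point by the growth of a Marcinkiewicz integral.

**Definition 2.** Let $d(s)=\operatorname{dist}(s,\mathbb T)$. The *gap index* of $t\in\mathbb T$ is
$$\mathfrak m(t)=\limsup_{\rho\downarrow0}\frac{I_\rho(t)}{\log(1/\rho)},\qquad I_\rho(t)=\int_\rho^1\frac{d(t+s)}{s^2}\,ds.$$

One has $0\le\mathfrak m\le1$, with $\mathfrak m=1$ at right-scattered points and at $T$. The next lemma is a bound of mean porosity type [19]. Its proof adapts the duality argument of Fefferman and Stein [20].

**Lemma 3.** *There is an absolute constant $c_*\in(0,1)$ such that, for $0<\delta<1$,*
$$\dim_H\{t\in\mathbb T:\mathfrak m(t)>\delta\}\le1-c_*\delta.$$

*Proof.* Let $\rho<1$ and $E_\rho=\{t\in\mathbb R:d(t)\le\rho\}$. If $t\in E_\rho$ and $s\ge\rho$, then $d(t+s)\le2s$. For $d>0$, the kernel $ds^{-2}\mathbf 1_{\{s\ge d/2\}}$ is dominated by $\min(4/d,d/s^2)$, which is even, nonincreasing in $|s|$, and has integral 8. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and let $k'$ be the exponent conjugate to $k\ge2$. For $g\ge0$,
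$$\int_{E_\rho}I_\rho\,g\le8\int_{-1}^{T+2}\mathcal Mg\le Ck\,(T+3)^{1/k}\|g\|_{k'}.$$
Thus $\|I_\rho\|_{L^k(E_\rho)}\le Ck(T+3)^{1/k}$, where we may take $C\ge1$. Put $c_*=1/(eC)$ and apply Chebyshev's inequality with $k=c_*\delta\log(1/\rho)$. For small $\rho$ this gives
$$\big|\{t\in E_\rho:I_\rho(t)>\delta\log(1/\rho)\}\big|\le(T+3)\rho^{c_*\delta}.\tag{1}$$

If $\mathfrak m(t)>\delta$, then $I_\rho(t)>\delta\log(1/\rho)+1$ for infinitely many dyadic $\rho$. Since $d$ is 1-Lipschitz, $|I_\rho(t')-I_\rho(t)|\le1$ for $|t'-t|\le\rho$. So the dyadic interval of length $\rho$ containing $t$ lies in the set in (1). There are at most $(T+3)\rho^{c_*\delta-1}$ such intervals. Summing over small dyadic $\rho$ proves the claim. □

## 3. Problem Statement and Main Results

We work on Wiener space. The control set $U\subset\mathbb R^m$ is nonempty and Borel. Let $\mathcal U_t$ be the set of $U$-valued processes on $[t,T]_{\mathbb T}$ that are progressively measurable for the filtration of $W(\cdot)-W(t)$. For $t\in\mathbb T$, $u\in\mathcal U_t$, and real $s\in[t,T]$, the state is given by
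$$X(s)=x+\int_t^sa(l,X(l),u(l))\,\Delta l+\int_t^sb(l,X(l),u(l))\,\Delta W(l).$$
The cost and the value function are
$$J(t,x;u)=\mathbb E\Big[\int_t^Tr(l,X(l),u(l))\,\Delta l+h(X(T))\Big],\qquad V(t,x)=\inf_{u\in\mathcal U_t}J(t,x;u).$$

The following assumption is in force throughout.

**(H1)** The functions $a,b,r$ are Borel, and are continuous in $(t,x)$ uniformly with respect to $u$. The function $h$ is continuous. For some $L\ge1$, $a$ and $b$ are $L$-Lipschitz in $x$, and
$$|a(t,0,u)|+|b(t,0,u)|\le L,\qquad |r(t,x,u)|+|h(x)|\le L(1+|x|)^L.$$

The state equation has a unique solution [18]. For $k\ge2$, the Burkholder–Davis–Gundy and Gronwall inequalities give, uniformly in the control,
$$\mathbb E\sup_{[t,s]}|X^x-x|^k\le C_k(1+|x|)^k(s-t)^{k/2},\qquad \mathbb E\sup_{[t,T]}|X^x-X^y|^k\le C_k|x-y|^k.\tag{2}$$

Put $A=bb^\top$ and
$$\mathcal H(t,x,p,M,u)=r+a\cdot p+\tfrac12\operatorname{tr}(AM),\qquad H=\inf_{u\in U}\mathcal H,$$
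$$\Gamma_ux=x+\mu(t)a(t,x,u)+\sqrt{\mu(t)}\,b(t,x,u)\xi.$$
With its difference quotients multiplied out, the HJB equation of [12] reads
$$v(t,x)=\inf_{u\in U}\big\{\mu(t)r(t,x,u)+\mathbb E\,v(\sigma(t),\Gamma_ux)\big\}\qquad(t\text{ right-scattered}),\tag{3}$$
$$v^\Delta(t,x)+H(t,x,Dv,D^2v)=0\qquad(t\text{ right-dense}),\tag{4}$$
with $v(T,\cdot)=h$.

**Definition 3.** An upper semicontinuous function $v$ of polynomial growth is a *viscosity subsolution* if:

- (3) holds with "$\le$" at right-scattered $t$;
- $\tau+H(t,x,p,M)\ge0$ whenever $t$ is right-dense and $(\tau,p,M)\in\mathcal P^+v(t,x)$.

A *supersolution* is lower semicontinuous, has polynomial growth, and satisfies the reverse inequalities with $\mathcal P^-$. A *solution* is both.

The principle (5) below is Theorem 1 of [12]. We recall why it holds under (H1).

**Proposition 1.** *The function $V$ is continuous and has polynomial growth. For $t\le s$ in $\mathbb T$,*
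$$V(t,x)=\inf_{u\in\mathcal U_t}\mathbb E\Big[\int_t^sr\,\Delta l+V(s,X(s))\Big].\tag{5}$$
*Moreover, $V$ is a viscosity solution of (3)–(4).*

*Proof.* By (2), $J(t,\cdot\,;u)$ has polynomial growth and is uniformly continuous on bounded sets, uniformly in $(t,u)$. The same then holds for $V(t,\cdot)$.

Freezing the path of $W$ up to time $s$ turns a control into an element of $\mathcal U_s$. This gives "$\ge$" in (5). For the converse, partition $\mathbb R^n$ into countably many Borel sets, on each of which one control in $\mathcal U_s$ is $\varepsilon$-optimal. From time $s$ on, use the control attached to the set containing $X(s)$. This proves (5). Continuity in time follows from (2) and (5), and $s=\sigma(t)$ gives (3).

Next fix $(t,x,p,M)$ and let $s<s'$ tend to $t$ in $\mathbb T$. Start $X$ at $(s,x)$ and put $Z=X(s')-x$. By Itô's formula, (H1), and (2), uniformly in the control,
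$$\mathbb E\Big[\int_s^{s'}r\,\Delta l+p\cdot Z+\tfrac12Z^\top MZ\Big]=\mathbb E\int_s^{s'}\mathcal H(t,x,p,M,u(l))\,\Delta l+o(s'-s).\tag{6}$$
The infimum of the right side is $(s'-s)(H(t,x,p,M)+o(1))$.

Let $t$ be right-dense and $(\tau,p,M)\in\mathcal P^+V(t,x)$. For each $\eta>0$, the jet inequality holds for all $y$ and all $s'$ near $t$, with remainder
$$\eta(|s'-t|+|y-x|^2)+C_\eta(|y-x|^4+|y-x|^{L+4}).$$
Insert it in (5), use (6) with $s=t$, and divide by $s'-t$. Letting $s'\downarrow t$ and then $\eta\downarrow0$ gives $\tau+H\ge0$. The supersolution inequality follows in the same way. □

**Theorem 1** (comparison and uniqueness). *Assume (H1). If $v$ is a viscosity subsolution, $w$ is a viscosity supersolution, and $v(T,\cdot)\le w(T,\cdot)$, then $v\le w$. Consequently, $V$ is the unique viscosity solution of (3)–(4) with terminal value $h$.*

*Proof.* **Step 1: coercivity.** Choose an integer $k\ge2$ such that $2k$ exceeds the growth exponents of $v$ and $w$. Let $\psi=e^{\gamma_0(T-t)}(1+|x|^2)^k$. Taylor's formula gives
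$$\mathbb E(1+|\Gamma_ux|^2)^k\le(1+C\mu(t))(1+|x|^2)^k.$$
Hence, for large $\gamma_0$ and all $u$,
$$\mathbb E\psi(\sigma(t),\Gamma_ux)\le\psi(t,x),\qquad \psi_t+a\cdot D\psi+\tfrac12\operatorname{tr}(AD^2\psi)\le0.$$
So $v-\eta\psi$ is a subsolution and $w+\eta\psi$ is a supersolution for each $\eta>0$. It suffices to compare these. We may therefore assume $v\le C-|x|^2$ and $w\ge|x|^2-C$.

**Step 2: regularization in space.** Let $\gamma=4L+3L^2$, $N\ge1$, and $\beta=\beta(t)=Ne^{\gamma(T-t)}$. Define
$$\hat v(t,x)=\max_z\{v(t,z)-\tfrac\beta2|z-x|^2\},\qquad \check w(t,y)=\min_{z'}\{w(t,z')+\tfrac\beta2|z'-y|^2\}.$$
The functions $\hat v$ and $-\check w$ are semiconvex in space, uniformly in $t$. We claim that for each $R$ there is $K$ such that $\hat v(t,x)+Kt$ and $-\check w(t,x)+Kt$ are nondecreasing on $\mathbb T$ whenever $|x|\le R$.

Suppose the first function is larger at $s_0$ than at $s_1>s_0$. Then
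$$v(t,z)-\tfrac{\beta(t)}2|z-x|^2+Kt$$
attains its maximum over $[0,s_1]_{\mathbb T}\times\mathbb R^n$ at a point with $t<s_1$. By Step 1, $z$ is bounded independently of $K$.

If $t$ is right-dense, then
$$\big(-K-\tfrac{\gamma\beta}2|z-x|^2,\ \beta(z-x),\ \beta I\big)\in\mathcal P^+v(t,z).$$
If $t$ is right-scattered, maximality gives
$$\mathbb Ev(\sigma(t),\Gamma_uz)\le v(t,z)+(C-K)\mu(t)\quad\text{for all }u,$$
with $C$ independent of $K$. In both cases the subsolution inequality bounds $K$ by a constant independent of $x,s_0,s_1$. Any larger $K$ proves the claim for $\hat v$. These bounds are uniform in $u$, so the same argument applies to $-\check w$.

Add a multiple of $|x|^2$ to the two monotone functions and extend them to $[0,T]$ through $t\mapsto\underline t$. By Lemma 1, for almost every $t\in\mathbb T$, both $\hat v$ and $\check w$ have expansions at $(t,x)$ for almost every $x$.

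**Step 3: the gaps.** For $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^{2n}$ with $|\zeta|\le1$, let
$$m_\zeta(t)=\max_{x,y}\big\{\hat v(t,x)-\check w(t,y)-\tfrac\beta2|x-y|^2+\zeta\cdot(x,y)\big\}.\tag{7}$$
Equivalently, $m_\zeta(t)$ is the maximum of $v(t,z)-w(t,z')-\frac\beta2D+\zeta\cdot(x,y)$ over four points, where
$$D=|z-x|^2+|x-y|^2+|y-z'|^2\ge\tfrac13|z-z'|^2.$$
Comparing with the origin shows that at any maximum
$$|z|^2+|z'|^2+\tfrac\beta2D\le C+|z|+|z'|+2\sqrt D.$$
So the four points lie in a ball $B_R$ and $\beta D\le C$, with $R,C$ independent of $t,\zeta,N$. By Step 2, $m_\zeta(t)+2Kt$ is nondecreasing.

Let $\varpi$ be a modulus of continuity of $r$ on $\mathbb T\times\bar B_R$, uniform in $u$. Put
$$\varepsilon=\varpi(CN^{-1/2})+C|\zeta|,$$
with $C$ large and independent of $N$ and $\zeta$.

Let $t$ be right-scattered. Choose $u$ almost optimal in the supersolution inequality at $(t,z')$, and use the same $u$ in the subsolution inequality at $(t,z)$. Move all four points by $\Gamma_u$ with the same $\xi$. For any two points,
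$$\mathbb E|\Gamma_ux-\Gamma_uy|^2\le\big((1+L\mu)^2+L^2\mu\big)|x-y|^2\le e^{\gamma\mu}|x-y|^2.$$
Since $\beta(\sigma(t))e^{\gamma\mu}=\beta(t)$, the expected penalty does not increase. Therefore
$$m_\zeta(t)\le m_\zeta(\sigma(t))+\varepsilon\mu(t).\tag{8}$$

**Step 4: almost every right-dense time.** Fix a right-dense $t$ at which the conclusion of Step 2 holds. Let $f(x,y)$ be the function in (7) without its linear term, and choose $K'>0$ so that $f+\frac{K'}2|\cdot|^2$ is convex.

Let $\mathbf x,\mathbf x'\in\mathbb R^{2n}$ be maximizers for $\zeta,\zeta'$. Then $Df(\mathbf x)=-\zeta$, and for every $\mathbf y$,
$$f(\mathbf x)-\zeta\cdot(\mathbf y-\mathbf x)-\tfrac{K'}2|\mathbf y-\mathbf x|^2\le f(\mathbf y)\le f(\mathbf x)-\zeta\cdot(\mathbf x'-\mathbf x)-\zeta'\cdot(\mathbf y-\mathbf x').$$
Taking $\mathbf y=\mathbf x+(\zeta'-\zeta)/K'$ gives $|\zeta-\zeta'|\le2K'|\mathbf x-\mathbf x'|$. Lipschitz maps preserve null sets. Hence, for almost every $\zeta$, at a maximizer $(x,y)$ the function $\hat v$ has an expansion $(\tau_1,p_1,M_1)$ at $(t,x)$, and $\check w$ has an expansion $(\tau_2,p_2,M_2)$ at $(t,y)$.

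Maximality gives
$$p_1=\beta(x-y)-\zeta_1,\qquad p_2=\beta(x-y)+\zeta_2,$$
$$k_1^\top M_1k_1-k_2^\top M_2k_2\le\beta|k_1-k_2|^2\qquad(k_1,k_2\in\mathbb R^n).$$
We also have $v(s,z+k_1)\le\hat v(s,x+k_1)+\frac{\beta(s)}2|z-x|^2$, with equality at $s=t$, $k_1=0$. Together with the analogous inequality for $w$, this yields
$$\big(\tau_1-\tfrac{\gamma\beta}2|z-x|^2,p_1,M_1\big)\in\mathcal P^+v(t,z),\qquad \big(\tau_2+\tfrac{\gamma\beta}2|z'-y|^2,p_2,M_2\big)\in\mathcal P^-w(t,z').$$
Apply the matrix inequality to the columns of $b(t,z,u)$ and $b(t,z',u)$. We get
$$H(t,z,p_1,M_1)-H(t,z',p_2,M_2)\le\varepsilon+\beta L|x-y||z-z'|+\tfrac\beta2L^2|z-z'|^2\le\varepsilon+\tfrac{\gamma\beta}2D.$$
Keeping $(x,y)$ fixed in (7) and using the two viscosity inequalities, we conclude that
$$\liminf_{s\downarrow t,\ s\in\mathbb T}\frac{m_\zeta(s)-m_\zeta(t)}{s-t}\ge\tau_1-\tau_2+\tfrac{\gamma\beta}2|x-y|^2\ge-\varepsilon.\tag{9}$$

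**Step 5: integration.** Extend $m_\zeta$ affinely across the gaps. The extension is jointly Borel in $(t,\zeta)$, and (9) remains valid for real $s\downarrow t$. By (8), (9), and Fubini's theorem, for almost every $\zeta$ we have $m_\zeta'\ge-\varepsilon$ almost everywhere on $[0,T]$. Since $m_\zeta+2Kt$ is nondecreasing,
$$m_\zeta(T)-m_\zeta(t)\ge\int_t^Tm_\zeta'\ge-\varepsilon T.$$
Letting $\zeta\to0$ through such values gives
$$v(t,x)-w(t,x)\le m_0(t)\le m_0(T)+T\varpi(CN^{-1/2}).$$
By semicontinuity and $v(T,\cdot)\le w(T,\cdot)$, we have $\limsup_{N\to\infty}m_0(T)\le0$. Thus $v\le w$. □

**Remark 1.** If $V\in C^{1,2}$, the viscosity inequalities give (4) pointwise. So under (H1), Theorem 1 contains Theorem 2 of [12]. It also identifies any classical solution of polynomial growth and terminal value $h$ with $V$, without requiring a minimizing feedback.

**Remark 2.** The equation involves $b$ only through $A$. By uniqueness, $V$ depends on $b$ only through $A$.

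We now turn to classical solvability, under one more assumption.

**(H2)** One has $\lambda I\le A\le\Lambda I$ with $\lambda>0$, and $|a|+|r|\le L$. The functions $a,b,r,h$ are $L$-Lipschitz in $x$. The functions $a,b,r$ are 1/2-Hölder in $t$ with constant $L$.

By (2) and (5), $V$ is then Lipschitz in $x$ and 1/2-Hölder in $t$, globally. By Remark 2, after changing $L$ we may assume
$$b=(\kappa I,\ b_0),\qquad \kappa=\sqrt{\lambda/2},\qquad b_0=(A-\kappa^2I)^{1/2},\qquad W=(B,B').$$

Fix $(t_0,x_0)\in\mathbb T\times\mathbb R^n$. A parabolic polynomial $P$ centred there, with coefficients $(c,\tau,p,M)$, is *admissible* if $\tau+H(t_0,x_0,p,M)=0$. Put $\|P\|=|p|+|M|$ and
$$\mathcal E(P,\rho)=\sup\Big\{\frac{|V-P|(t,x)}{\rho^2(1+|x-x_0|/\rho)^3}:\ t\in[t_0,t_0+\rho^2]_{\mathbb T},\ x\in\mathbb R^n\Big\}.$$

**Lemma 4.** *There are $\theta\in(0,\frac14]$, $\varepsilon\in(0,1)$, and $C_0$, depending only on $n,\lambda,\Lambda$, with the following property. For each problem satisfying (H1) and (H2) there is $\varepsilon_1\in(0,1)$, independent of $(t_0,x_0)$, such that, whenever $P$ is admissible and*
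$$\mathcal E(P,\rho)\le\omega,\qquad \rho\le\varepsilon_1,\qquad \rho(1+\|P\|)\le\varepsilon_1\omega,\qquad d\le\varepsilon\rho^2\ \text{ on }[t_0,t_0+\rho^2],$$
*there is an admissible $P'$ with $\mathcal E(P',\theta\rho)\le\omega/2$ and*
$$|c'-c|\le C_0\omega\rho^2,\qquad |p'-p|\le C_0\omega\rho,\qquad |\tau'-\tau|+|M'-M|\le C_0\omega.$$

*Proof.* Take $C_1,\bar\alpha$ from Lemma 2. Choose $C_2\ge C_1$ so that $(1+|y|)^3+|Q(t,y)|\le C_2|y|^3$ for $|y|\ge1$ and $0\le t\le1$, whenever $Q$ is centred at $(0,0)$ with coefficients bounded by $C_1+1$. Fix $\theta\le\frac14$ with $C_2\theta^{\bar\alpha}\le\frac14$, and put $C_0=2C_1+1$.

Suppose no $\varepsilon$ works. Then for each large $j$ there is a problem for which the assertion with $\varepsilon=1/j$ fails for arbitrarily small $\varepsilon_1$. We take $\varepsilon_1$ small in terms of $j$ and of that problem. The index $j$ is suppressed in Steps 1 and 2.

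**Step 1: rescaling.** Translate $(t_0,x_0)$ to $(0,0)$. Set
$$\mathbb S=(\rho^{-2}\mathbb T)\cap[0,1],\qquad w(t,y)=\frac{(V-P)(\rho^2t,\rho y)}{\omega\rho^2}.$$
Then $|w|\le(1+|y|)^3$. From now on underlining refers to $\mathbb S$, and $s-\underline s\le2/j$ on $[0,1]$. The rescaled state $Y$ has coefficients
$$\tilde a=\rho\,a(\rho^2t,\rho y,u),\qquad \tilde b=b(\rho^2t,\rho y,u)=(\kappa I,\tilde b_0).$$
Apply Itô's formula to $P$ and subtract the result from (5). For $t<s$ in $\mathbb S$ this gives
$$w(t,y)=\inf_u\mathbb E\Big[\int_t^s\big(k(u(\underline l))+g(l,Y(\underline l),u(\underline l))\big)dl+w(s,Y(s))\Big].\tag{10}$$
Here $k(u)=\omega^{-1}[\tau+\mathcal H(0,0,p,M,u)]$, so $\inf k=0$ by admissibility. With $a$ evaluated at $(\rho^2\underline l,\rho y,u)$,
$$\omega g(l,y,u)=\mathcal H(\rho^2\underline l,\rho y,p+\rho My,M,u)-\mathcal H(0,0,p,M,u)+\rho^2(l-\underline l)\,a^\top Ma.$$

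Introduce the seminorm
$$[f]=\sup_{y\ne y'}\frac{|f(y)-f(y')|}{|y-y'|^{1/4}(1+|y|+|y'|)^3}.$$
We use (H2), the Lipschitz continuity of $V$, and the bounds $\rho\le\varepsilon_1$ and $\rho(1+\|P\|)/\omega\le\varepsilon_1$. For small enough $\varepsilon_1$ they give:

- $\rho\le1/j$, $|\tilde a|\le1/j$, and $\tilde a,\tilde b$ are $\rho^{1/2}$-Lipschitz in $y$;
- $|\tilde b(t,y,u)-\tilde b(0,0,u)|+|g(l,y,u)|\le(1+|y|)/j$;
- $|g(l,y,u)-g(l,y',u)|\le(1+|y|+|y'|)|y-y'|$;
- $[w(t,\cdot)]\le\rho^{-2}$ for $t\in\mathbb S$.

Below, $C$ depends only on $n,\lambda,\Lambda$.

**Step 2: a uniform Hölder bound.** We claim that, for $t<s$ in $\mathbb S$ and large $j$,
$$[w(t,\cdot)]\le C(s-t)^{-1/4}+C\rho^{1/8}[w(s,\cdot)].\tag{11}$$
It suffices to consider $0<\ell:=|y-y'|\le1$. Put $\mathbf n=(y-y')/\ell$. Let $Z(l)=\ell+2\kappa\,\mathbf n\cdot(B(l)-B(t))$, stopped at its first zero $\varsigma$. Define
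$$\hat B(l)=B(l)-2\mathbf n\mathbf n^\top\big(B(l\wedge\varsigma)-B(t)\big).$$
Then $(\hat B,B')$ is a Brownian motion whose increments after $t$ generate the same filtration as those of $(B,B')$. So we may use it in (10) at $y'$, with the same class of controls.

Fix a control. Let $Y$ start at $y$, driven by $(B,B')$, and let $\hat Y$ start at $y'$, driven by $(\hat B,B')$. Then $Y-\hat Y=Z\mathbf n+R$, where
$$R=\int\big(\tilde a(Y)-\tilde a(\hat Y)\big)\Delta l+\int\big(\tilde b_0(Y)-\tilde b_0(\hat Y)\big)\Delta B'.$$
A star denotes the supremum of the norm over $[t,s]$. Since $Z$ is a nonnegative martingale, $\mathbb P(Z^*>z)\le\ell/z$, and hence $\mathbb E(Z^*)^{1/2}\le2\ell^{1/2}$. The Burkholder–Davis–Gundy inequality with exponent 1/2 gives
$$\mathbb E(R^*)^{1/2}\le C\rho^{1/4}\,\mathbb E(Z^*+R^*)^{1/2}.$$
For large $j$ it follows that $\mathbb E(R^*)^{1/2}\le C\rho^{1/4}\ell^{1/2}$. Furthermore, $\mathbb P(\varsigma>s)\le C\ell(s-t)^{-1/2}$. With $G=1+Y^*+\hat Y^*$, we also have $\mathbb EG^6\le C(1+|y|+|y'|)^6$.

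The terms $k(u)$ cancel when the two costs in (10) are subtracted. On $\{\varsigma\le s\}$ we have $Y(s)-\hat Y(s)=R(s)$. So the absolute difference of the costs is at most
$$\mathbb E\Big[G^3\Big((Z^*+R^*)^{1/4}+2\cdot\mathbf 1_{\{\varsigma>s\}}+[w(s,\cdot)](R^*)^{1/4}\Big)\Big].$$
The Cauchy–Schwarz inequality now gives (11).

For $t\in\mathbb S$ with $t\le\frac12$, consider the times $\underline{t+i/32}$, $0\le i\le16$. They are at least $1/64$ apart when $j\ge128$. Apply (11) sixteen times and use the bound $\rho^{-2}$ at the last time. This gives $[w(t,\cdot)]\le C$.

Since $\inf k=0$, (10) then yields
$$|w(t,y)-w(s,y)|\le C(s-t)^{1/8}(1+|y|)^3\qquad(t<s\le\tfrac12\text{ in }\mathbb S).$$

**Step 3: the limit equation.** By Step 2 and the Arzelà–Ascoli argument, along a subsequence $w_j(\underline t,y)$ converges locally uniformly on $[0,\frac12]\times\mathbb R^n$ to a continuous $w_\infty$. The operators
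$$F_j(N)=\inf_u\{k_j(u)+\tfrac12\operatorname{tr}(A_j(0,0,u)N)\}$$
satisfy the hypotheses of Lemma 2. We may assume that they converge locally uniformly to an operator $F$ of the same type.

Let $0<t<s<\frac12$. Start $Y$ at $(\underline t,y)$ and put $\Xi=Y(\underline s)-y$. The moment bounds are uniform in $j$ and in the control. Hence $\mathbb E|w_j(\underline s,y+\Xi)-w_\infty(s,y+\Xi)|\to0$ uniformly in the control. By Itô's formula and Step 1, for fixed $q,N$,
$$\inf_u\mathbb E\Big[\int_{\underline t}^{\underline s}(k_j+g_j)\,dl+q\cdot\Xi+\tfrac12\Xi^\top N\Xi\Big]\longrightarrow(s-t)F(N).$$

Let $(\tau_*,q,N)$ be a superjet of $w_\infty$ at $(t,y)$. For $s$ near $t$, its inequality holds globally in space, with remainder $\eta(s-t+|\Xi|^2)+C_\eta|\Xi|^4$. Letting $j\to\infty$ in (10) gives
$$0\le(s-t)\big(\tau_*+F(N)+C\eta\big)+CC_\eta(s-t)^2.$$
Thus $\tau_*+F(N)\ge0$. Subjets are treated in the same way. So $w_\infty$ is a viscosity solution of $w_t+F(D^2w)=0$.

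**Step 4: contradiction.** Let $Q$ be the polynomial that Lemma 2 gives for $w_\infty$. Replace $\tau_Q$ by the number $\tau_j$ for which
$$P'(t,x)=P(t,x)+\omega\rho^2Q_j(t/\rho^2,x/\rho)$$
is admissible, where $Q_j$ is the modified polynomial. Then $|\tau_j+F_j(M_Q)|\le|p_Q|\sup|\tilde a|\to0$, so $\tau_j\to\tau_Q$. For $t\in[0,\theta^2]_{\mathbb S}$ and large $j$,
$$|w_j-Q_j|\le\begin{cases}o(1)+C_1\theta^{2+\bar\alpha}(1+|y|/\theta)^3,&|y|\le1,\\ C_2|y|^3\le C_2\theta^3(1+|y|/\theta)^3,&|y|>1.\end{cases}$$
Hence $\mathcal E(P',\theta\rho)\le(C_2\theta^{\bar\alpha}+o(1))\omega\le\omega/2$ for large $j$. The coefficient bounds also hold. This contradicts the choice of the $j$th problem. □

**Theorem 2** (classical HJB equation). *Assume (H1) and (H2). There are $\delta,\alpha\in(0,1)$, depending only on $n,\lambda,\Lambda$, such that the following holds at every $t_0\in\mathbb T$ with $\mathfrak m(t_0)\le\delta$:*

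1. *$V(t_0,\cdot)$ is twice differentiable, and its Hessian is bounded and $\alpha$-Hölder on $\mathbb R^n$.*
2. *For every $x$, $V^\Delta(t_0,x)$ exists and (4) holds at $(t_0,x)$.*

*Consequently, $V$ satisfies (3)–(4) classically for all $x$ and all $t<T$ outside*
$$\Sigma=\{t\text{ right-dense}:\mathfrak m(t)>\delta\},\qquad\text{and}\qquad \dim_H\Sigma\le1-c_*\delta<1.$$

*Proof.* Fix $x_0$. The polynomial
$$P_0=V(t_0,x_0)-H(t_0,x_0,0,0)(t-t_0)$$
is admissible, and $\mathcal E(P_0,1)\le\omega_0$ for some $\omega_0\ge1$ independent of $x_0$. Choose $k_0$ with $(1+4C_0)2^{-k_0}\le\varepsilon_1$.

Call $k$ *good* if $k\ge k_0$ and $d\le\varepsilon\theta^{2k}$ on $[t_0,t_0+\theta^{2k}]$. Otherwise call it *bad*. Set $\omega_{k+1}=\omega_k/2$ for good $k$, and $\omega_{k+1}=\theta^{-2}\omega_k$ for bad $k$. We construct admissible $P_k$ with $\mathcal E(P_k,\theta^k)\le\omega_k$.

For bad $k$ take $P_{k+1}=P_k$. This works because $\mathcal E(P,\theta\rho)\le\theta^{-2}\mathcal E(P,\rho)$. For good $k$, apply Lemma 4 with $\rho=\theta^k$. Its hypotheses hold because $\theta\le\frac14$ and, since $\omega_i\le2^{k-i}\omega_k$ for $i\le k$,
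$$1+\|P_k\|\le1+2C_0\sum_{i<k}\omega_i\le(1+4C_0)2^k\omega_k.$$

Let $n_k$ be the number of bad indices below $k$. Then $\omega_k=\omega_02^{-k}(2\theta^{-2})^{n_k}$.

Suppose $k\ge k_0$ is bad. Then $d(t_0+s)>\varepsilon\theta^{2k}$ for some $s\in(\varepsilon\theta^{2k},\theta^{2k}]$. Since $d$ is 1-Lipschitz,
$$\int_{\varepsilon\theta^{2k}/2}^{\theta^{2k}}\frac{d(t_0+s)}{s^2}\,ds\ge\frac{\varepsilon^2}4.$$
These intervals of integration overlap at most $N_0=N_0(\varepsilon,\theta)$ times. Therefore
$$\limsup_{k\to\infty}\frac{n_k}k\le8N_0\varepsilon^{-2}\log(1/\theta)\,\mathfrak m(t_0).$$
Choose $\delta$ so small that $\mathfrak m(t_0)\le\delta$ forces $(2\theta^{-2})^{n_k}\le2^{k/2}$ for large $k$. Define $\alpha$ by $\theta^\alpha=2^{-1/2}$. Then $\omega_k\le C\theta^{\alpha k}$, where $C$ may depend on $t_0$ but not on $x_0$.

The coefficient bounds in Lemma 4 show that $P_k$ converges to an admissible $P_\infty$. Its coefficients $\tau,p,M$ are bounded uniformly in $x_0$, and
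$$|V-P_\infty|\le C\rho^{2+\alpha}\quad\text{on }[t_0,t_0+\rho^2]_{\mathbb T}\times B_\rho(x_0),\qquad0<\rho\le1.\tag{12}$$
At $t=t_0$, this is the usual characterization of $C^{2,\alpha}$ by polynomial approximation. It proves assertion 1, with $p=DV(t_0,x_0)$ and $M=D^2V(t_0,x_0)$.

The point $t_0$ is right-dense, since $\mathfrak m(t_0)<1$. At $x=x_0$, (12) shows that the right derivative in time exists and equals $\tau=-H(t_0,x_0,p,M)$.

Suppose $t_0$ is also a limit of points $s<t_0$ of $\mathbb T$. Insert the Taylor expansion of $V(t_0,\cdot)$ in (5) on $[s,t_0]$ and use (6). This gives
$$V(s,x_0)=V(t_0,x_0)+(t_0-s)\big(H(t_0,x_0,p,M)+o(1)\big).$$
So the left derivative also equals $\tau$, which proves assertion 2. The last statement follows from Proposition 1 and Lemma 3. □

**Remark 3.** The set $\Sigma$ depends only on $\mathbb T,n,\lambda,\Lambda$. It is Lebesgue null and contains no right-scattered point, so it has $\Delta$-measure zero. Theorem 2 applies even when $\mathbb T$ has empty interior. For instance, it covers almost every point of a Cantor set of positive measure.

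## 4. Example

We show that an exceptional set is needed in Theorem 2. Let $n=2$, and let $W$ be two-dimensional. Let $e_1,e_2,e_3$ be unit vectors with sum zero, and put $\phi(x)=\max_ie_i\cdot x$. Choose a smooth function $\chi$ supported in $(-\frac12,\frac12)$ with $0\le\chi\le\chi(0)=1$. For $\nu\in(0,1]$, take
$$U=[0,4],\quad a=0,\quad r=0,\quad b(u)=I+\nu\sum_{i=1}^3\chi(u-i)e_ie_i^\top,\quad h(x)=-\mathbb E\phi(x+\xi).\tag{13}$$
These data are smooth and satisfy (H1) and (H2), with $I\le A\le(1+\nu)^2I$.

**Theorem 3.** *Let $\nu\in(0,1]$ and $\beta\in(0,1)$. There is $\eta\in(0,\frac12]$ with the following property. Suppose $t_0\in\mathbb T$ is the limit of right-scattered points $s_1>s_2>\cdots$ such that, with $\mu_k=\mu(s_k)$,*
$$\sigma(s_1)=T,\qquad \tfrac12\le\mu_1\le1,\qquad \mu_{k+1}\le\eta\mu_k,\qquad s_k-\sigma(s_{k+1})\le\eta\mu_{k+1}.\tag{14}$$
*Then, for problem (13), $V^\Delta(t_0,0)$ does not exist. Moreover, $V(t_0,\cdot)$ is neither twice differentiable at 0 nor of class $C^{1,\beta}$ near 0.*

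*For $q\ge2+1/\eta$, this applies to:*

1. *$t_0=0$ on the quantum time scale $\{0\}\cup\{q^{-k}:k\ge0\}$;*
2. *every right-dense point of*
$$\mathbb T=\Big\{(q-1)\sum_{j\ge2}\epsilon_jq^{-j}:\epsilon_j\in\{0,1\}\Big\}\cup\{1\}.$$
*These points form a set of Hausdorff dimension $\log2/\log q$.*

*Proof.* The function $V(t,\cdot)$ is concave, as an infimum of concave functions. By Theorem 1, it is invariant under the symmetries of the triangle $e_1e_2e_3$. Write $b_i=b(i)$. Every $A(u)$ is bounded above by some $b_i^2$. By Jensen's inequality, (3) therefore becomes
$$V(t,x)=\min_{i=1,2,3}\mathbb EV\big(\sigma(t),x+\sqrt{\mu(t)}\,b_i\xi\big).\tag{15}$$

Let $Y$ be a centred Gaussian vector with independent components along $e_1$ and $e_1^\perp$, whose standard deviations have ratio $k>1$. It lies in the sector $\{\phi(x)=e_1\cdot x\}$ with probability $\pi^{-1}\arctan(\sqrt3k)$. The other two sectors are equally likely. Hence
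$$D_x\mathbb E\phi(x+Y)\big|_{x=0}=\vartheta(k)e_1,\qquad \vartheta(k)=\frac3{2\pi}\arctan(\sqrt3k)-\frac12>0.\tag{16}$$
Put $\vartheta=\vartheta(1+\nu)$. Below, $C$ denotes absolute constants.

**Step 1: a gap reproduces a corner.** We claim that there are $\eta_0,c_0,K>0$, depending only on $\nu$, with the following property. Let $f$ be continuous and invariant under the symmetries of the triangle. Suppose that, for some $c\in\mathbb R$ and $g,\mu>0$,
$$|f(x)-c+g\phi(x)|\le\eta_0\,g\sqrt\mu\,(1+|x|^2/\mu).\tag{17}$$
Then $\tilde f(x)=\min_i\mathbb Ef(x+\sqrt\mu\,b_i\xi)$ satisfies, for some $g'\ge\vartheta g/2$,
$$|\tilde f(x)-\tilde f(0)+g'\phi(x)|\le Kg'\mu^{-1/2}|x|^2,\qquad \tilde f(0)\le f(0)-c_0g\sqrt\mu.\tag{18}$$

By scaling, assume $c=0$ and $g=\mu=1$. Let $G_i(x)=\mathbb Ef(x+b_i\xi)$. By symmetry, the values $G_i(0)$ coincide, and $DG_i(0)=-g'e_i$ for a single number $g'$. Differentiating the Gaussian density and using (16) and (17), we find, for $\eta_0\le1$,
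$$|g'-\vartheta|\le C\eta_0,\qquad |D^2G_i|\le C\ \text{ on }B_1,\qquad |G_i(x)|\le C(1+|x|^2).$$
Thus $|G_i(x)-G_i(0)+g'e_i\cdot x|\le C|x|^2$ on $\mathbb R^2$. Also
$$G_i(0)-f(0)\le-\mathbb E\phi(b_1\xi)+C\eta_0,$$
and $\mathbb E\phi(b_1\xi)>0$ because $\phi(x)\ge|x|/2$. Choosing $\eta_0$ small and minimizing over $i$ gives (18).

**Step 2: induction.** We show that
$$|V(s_k,x)-V(s_k,0)+g_k\phi(x)|\le Kg_k\mu_k^{-1/2}|x|^2,\qquad g_k\ge g_1(\vartheta/2)^{k-1}.\tag{19}$$
By (15), $V(s_1,\cdot)$ is the minimum of the three functions $-\mathbb E\phi(x+Y_i)$, where $Y_i$ is centred Gaussian with covariance $I+\mu_1b_i^2$. Their Hessians are bounded by an absolute constant. By (16), their gradients at 0 are $-g_1e_i$, where $g_1$ is bounded below by a positive constant depending only on $\nu$. So (19) holds for $k=1$, after enlarging $K$.

Assume (19) for $k$. The state is a martingale with bounded diffusion. For $t\le s_k$ in $\mathbb T$, (5) therefore gives
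$$|V(t,x)-V(s_k,0)+g_k\phi(x)|\le Cg_k\sqrt{s_k-t}+CKg_k\mu_k^{-1/2}(|x|^2+s_k-t).\tag{20}$$
At $t=\sigma(s_{k+1})$, by (14), the right side is at most
$$C(1+K)\sqrt\eta\;g_k\sqrt{\mu_{k+1}}\,(1+|x|^2/\mu_{k+1}).$$
For small $\eta$, Step 1 applies. It gives (19) for $k+1$, together with
$$V(s_{k+1},0)-V(\sigma(s_{k+1}),0)\le-c_0g_k\sqrt{\mu_{k+1}}.\tag{21}$$

**Step 3: loss of regularity.** Take $\eta$ so small that also $\eta^{\beta/4}\le\vartheta/2$. From (14) and (19),
$$s_k-t_0\le3\mu_{k+1},\qquad \mu_{k+1}\le\eta^k,\qquad g_k\ge g_1\mu_{k+1}^{\beta/4}.$$
If $V^\Delta(t_0,0)$ existed, the left side of (21) would be $O(\mu_{k+1})$. This is impossible, since the right side is at most $-c_0g_1\mu_{k+1}^{1/2+\beta/4}$.

Next use (20) at $t=t_0$ and at the points $0$ and $\pm x_k$, where $x_k=R\sqrt{\mu_{k+1}}\,e_1$. Since $\phi(e_1)+\phi(-e_1)=\frac32$,
$$V(t_0,x_k)+V(t_0,-x_k)-2V(t_0,0)\le-g_k\sqrt{\mu_{k+1}}\Big(\tfrac32R-C-CK\sqrt\eta\,(1+R^2)\Big).$$
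Fix a large absolute constant $R$, and decrease $\eta$ so that the bracket is at least 1. The second difference is then at most $-c|x_k|^{1+\beta/2}$, with $c>0$ and $x_k\to0$. This excludes both twice differentiability and $C^{1,\beta}$ regularity.

**Step 4: the two time scales.** In case 1, take $s_k=q^{-k}$.

In case 2, a point $t_0<1$ is right-dense exactly when infinitely many of its digits vanish. Set $j_1=1$, and let $j_2<j_3<\cdots$ be the positions of the zero digits. Let $s_k$ be the right endpoint of the construction interval of length $q^{-j_k}$ containing $t_0$. Then
$$\mu_1=1-q^{-1},\qquad \mu_{k+1}=(q-2)q^{-j_{k+1}},\qquad s_k-\sigma(s_{k+1})=q^{-j_{k+1}}.$$
So (14) holds. The right-dense points omit only countably many points of a self-similar Cantor set of dimension $\log2/\log q$. □

**Remark 4.** On the quantum time scale, direct integration gives
$$\mathfrak m(0)=\frac{\log\big((q+1)^2/(4q)\big)}{\log q},$$
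which tends to 0 as $q\downarrow1$. For the same data (13), the HJB equation is therefore classical at $t=0$ when $q$ is close to 1, and fails to be classical there when $q$ is large. For every $q>1$, (15) and (16) show that $V(q^{-1},\cdot)$ has a corner at 0. Thus the hypothesis $V\in C^{1,2}$ of [12] fails for all $q>1$, while Theorem 1 always applies.

**Remark 5.** The condition $\mathfrak m(t_0)\le\delta$ is proved to be sufficient only. The best value of $\delta$ and the largest possible dimension of the set of nonclassical times are not determined here.

## References

[1] P.-L. Lions, "Optimal control of diffusion processes and Hamilton–Jacobi–Bellman equations, Part 2: viscosity solutions and uniqueness," *Communications in Partial Differential Equations*, vol. 8, pp. 1229–1276, 1983.

[2] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bulletin of the American Mathematical Society*, vol. 27, pp. 1–67, 1992.

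[3] L. C. Evans, "Classical solutions of fully nonlinear, convex, second-order elliptic equations," *Communications on Pure and Applied Mathematics*, vol. 35, pp. 333–363, 1982.

[4] N. V. Krylov, *Nonlinear Elliptic and Parabolic Equations of the Second Order*, Reidel, Dordrecht, 1987.

[5] L. Wang, "On the regularity theory of fully nonlinear parabolic equations: II," *Communications on Pure and Applied Mathematics*, vol. 45, pp. 141–178, 1992.

[6] S. Hilger, "Analysis on measure chains—a unified approach to continuous and discrete calculus," *Results in Mathematics*, vol. 18, pp. 18–56, 1990.

[7] M. Bohner and A. Peterson, *Dynamic Equations on Time Scales*, Birkhäuser, Boston, 2001.

[8] J. Seiffertt, S. Sanyal, and D. C. Wunsch, "Hamilton–Jacobi–Bellman equations and approximate dynamic programming on time scales," *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, vol. 38, pp. 918–923, 2008.

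[9] Z. Zhan, W. Wei, and H. Xu, "Hamilton–Jacobi–Bellman equations on time scales," *Mathematical and Computer Modelling*, vol. 49, pp. 2019–2028, 2009.

[10] R. Šimon Hilscher and V. Zeidan, "Hamilton–Jacobi theory over time scales and applications to linear-quadratic problems," *Nonlinear Analysis*, vol. 75, pp. 932–950, 2012.

[11] V. Ya. Danilov, O. E. Lavrova, and O. M. Stanzhyts'kyi, "Viscous solutions for the Hamilton–Jacobi–Bellman equation on time scales," *Ukrains'kyi Matematychnyi Zhurnal*, vol. 69, 2017.

[12] Y. Zhu and G. Jia, "Dynamic programming and Hamilton–Jacobi–Bellman equations on time scales," *Complexity*, vol. 2020, 2020.

[13] Á. Arroyo, P. Blanc, and M. Parviainen, "Local regularity estimates for general discrete dynamic programming equations," arXiv:2207.01655, 2022.

[14] P. Blanc, M. Parviainen, and J. D. Rossi, "Asymptotic $C^{1,\gamma}$-regularity for value functions to uniformly elliptic dynamic programming principles," arXiv:2206.09001, 2022.

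[15] R. Jensen, "The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations," *Archive for Rational Mechanics and Analysis*, vol. 101, pp. 1–27, 1988.

[16] L. A. Caffarelli, "Interior a priori estimates for solutions of fully non-linear equations," *Annals of Mathematics*, vol. 130, pp. 189–213, 1989.

[17] T. Lindvall and L. C. G. Rogers, "Coupling of multidimensional diffusions by reflection," *Annals of Probability*, vol. 14, pp. 860–872, 1986.

[18] M. Bohner, O. M. Stanzhytskyi, and A. O. Bratochkina, "Stochastic dynamic equations on general time scales," *Electronic Journal of Differential Equations*, vol. 2013, no. 57, pp. 1–15, 2013.

[19] P. Koskela and S. Rohde, "Hausdorff dimension and mean porosity," *Mathematische Annalen*, vol. 309, pp. 593–609, 1997.

[20] C. Fefferman and E. M. Stein, "Some maximal inequalities," *American Journal of Mathematics*, vol. 93, pp. 107–115, 1971.
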